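# The Price of Linearizing Constraints in Variational Inequalities: Randomized Lower Bounds and a Near-Optimal Interior-Point Method

Claude

*Autonomous unpublished manuscript*

## Abstract

ADMM-based interior-point methods solve a constrained monotone variational inequality through subproblems that keep the operator exact and replace the inequality constraints by an affine term. We determine how many such subproblems are needed. On the cube in $\mathbb R^n$, for a broad range of accuracies $\varepsilon\le n^{-3}$, every randomized algorithm needs $\Omega(\sqrt n\log(1/\varepsilon))$ of them, which matches path following up to a constant. This remains true if each subproblem enforces an adaptively chosen 99% of the constraints exactly and reveals the operator near its solution. If only $k\gg\sqrt n$ constraints must be linearized, the randomized complexity is $(k/\sqrt n)\log(1/\varepsilon)$ and the deterministic complexity is $\sqrt k\log(1/\varepsilon)$, both up to logarithmic factors in $n$. The randomized upper bound comes from a new interior-point method that linearizes a random subset of the barrier terms.

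## 1 Introduction

Let $\mathcal C\subset\mathbb R^n$ be compact and convex, and let $F$ be monotone. We study the *constrained variational inequality*

$$\text{find } x^\star\in\mathcal C\quad\text{such that}\quad\langle F(x^\star),x-x^\star\rangle\ge0\quad\text{for all }x\in\mathcal C.\tag{cVI}$$

The ACVI method of Yang, Jordan and Chavdarova (2023) separates the operator from the inequality constraints. Its only access to $F$ is the subproblem

$$0\in F(x)+\lambda+\beta(x-y)+N_{\mathcal C_=}(x),\tag{1}$$

where $N_{\mathcal C_=}$ is the normal cone of the equality constraints. The inequalities enter through the affine term $\lambda+\beta(x-y)$, which a separate barrier step updates.

The known last-iterate rate of ACVI for monotone operators is $O(1/\sqrt K)$ after $K$ subproblems (Chavdarova et al., 2024). If the scalar $\beta$ is replaced by a barrier Hessian, $O(\sqrt m\log(1/\varepsilon))$ subproblems suffice for $m$ linear inequalities (Tran-Dinh, Sun and Lu, 2019).

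One could hope to do better still. A method could learn dense or nonsymmetric penalty matrices, probe the operator at random, or keep most constraints exact and linearize only the rest. This raises the following question:

> *How many subproblems does **any** method need, if it treats the operator **exactly** but must **linearize some of the constraints**?*

We answer it in terms of the number $k$ of linearized coordinates. Our contributions are as follows.

- **The interior-point bound is optimal, even with randomization.** If $k$ is any fixed fraction of $n$, the complexity on the cube is $\Theta(\sqrt n\log(1/\varepsilon))$. Up to a constant, linearizing 1% of the constraints costs as much as linearizing all of them (Theorem 2).
- **The trade-off for smaller $k$.** We give a randomized interior-point method that uses about $(k/\sqrt n)\log(1/\varepsilon)$ subproblems (Theorem 1). This is optimal up to logarithms, even when subproblems may be arbitrarily nonlinear in $n-k$ arbitrary directions (Theorem 3).
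- **Randomization helps polynomially.** Deterministic methods need about $\sqrt k\log(1/\varepsilon)$ subproblems (Theorem 4). For $k=n^{2/3}$ and $\varepsilon=n^{-3}$, the randomized and deterministic complexities are $n^{1/6}$ and $n^{1/3}$, up to logarithms.

## 2 Related Work

**First-order methods for constrained VIs.** ACVI builds on the ADMM-based interior-point method of Lin et al. (2021). Later methods for functional constraints include those of Boob, Deng and Khalafi (2023), Zhang, He and Muehlebach (2024), and Wu, Luo and Ouyang (2026). Their bounds are polynomial in $1/\varepsilon$. The lower bounds of Golowich et al. (2020) and Ouyang and Xu (2021) concern operator evaluations and do not cover exact solves in adaptive metrics.

**Interior-point upper bounds.** The $O(\sqrt m\log(1/\varepsilon))$ bound goes back to Renegar (1988), Kojima, Mizuno and Yoshise (1989), and Nesterov and Nemirovski (1994). Tran-Dinh, Sun and Lu (2019) obtain it for general maximal monotone operators using scaled resolvents. The case $\delta=1$ of our Theorem 1 is essentially their result. Pereira and Goulart (2026) relate splitting in the barrier metric to Newton steps. Better counts are known under additional structure, such as low rank (Lee and Sidford, 2014) or M-matrices (Vladu, 2025). Solving subproblems on random subsets of the constraints goes back to Clarkson (1995).

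**Lower bounds.** Todd and Ye (1996), Deza, Nematollahi and Terlaky (2008), and Allamigeon, Gaubert and Vandame (2022) prove lower bounds for particular classes of interior-point methods. Ours place no restriction on the trajectory. We know of no earlier bound that matches path following for randomized algorithms with variable-metric resolvents.

Our construction borrows three ideas. It hides a chain, as in Nemirovski (1994) and Woodworth and Srebro (2016). It shields the chain with a Euclidean norm, in the spirit of the wall function of Bubeck et al. (2019). Its thresholds scale with a residual norm, as in the square-root lasso (Belloni, Chernozhukov and Wang, 2011).

## 3 Preliminaries

**Notation.** Norms are Euclidean, $e_1,\dots,e_n$ are the coordinate vectors, and $P_J$ is the projection onto the coordinates in $J$. We write $L=\log(1/\varepsilon)$. Let $\mathcal F_n$ be the class of monotone, 1-Lipschitz maps $F:\mathbb R^n\to\mathbb R^n$ with $\|F(0)\|\le1$.

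**Definition 1 (gap function).** For $x\in\mathcal C$, let $\mathcal G(x)=\max_{u\in\mathcal C}\langle F(x),x-u\rangle$. An algorithm *fails* unless it returns $x\in\mathcal C$ with $\mathcal G(x)\le\varepsilon$.

**Definition 2 (subproblem oracle).** A *model* is a maximal monotone operator $\Phi$ on $\mathbb R^n$. Given $\Phi$, the oracle returns a solution $x$ of

$$0\in F(x)+\Phi(x),\tag{SUB}$$

or reports that there is none. It also returns the germ of $F$ at $x$, which determines $F(x)$ and every derivative that exists there.

The algorithm knows $\mathcal C$, and computation between calls is free. The model $\Phi=N_{\mathcal C}$ would solve (cVI) in one call, so we measure how much of a model is affine.

**Definition 3 (partly affine models).** A model is *$k$-split* if, for some set $J$ of at least $k$ coordinates, it is the product of a maximal monotone operator on $\mathbb R^J$ with affine graph and an arbitrary one on $\mathbb R^{J^c}$. A model is *$k$-affine* if its graph is invariant under translation by a $k$-dimensional subspace of $\mathbb R^n\times\mathbb R^n$.

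Every $k$-split model is $k$-affine. The set $J$, or the subspace, may change at every call. The definition covers the following operations.

- Step (1) is $n$-split, and stays so if $\beta$ is any matrix with positive semidefinite symmetric part.
- Evaluating $F$ and its Jacobian at a point is $n$-split. Take $\Phi$ to be the normal cone of that point.
- Imposing the exact bounds, or the exact barrier, on $n-k$ coordinates is $k$-split.
- Any model $Hx+g+U^\top\Psi(Ux)$ with $\operatorname{rank}U\le n-k$ is $k$-affine.

## 4 A Randomized Interior-Point Method and Its Optimality

### 4.1 Deriving the algorithm

Let $\mathcal C=\mathcal X\cap\{x:Ax\le b\}$ be compact, with $m$ inequalities. The closed convex set $\mathcal X$ is enforced in every subproblem, as $\mathcal C_=$ is in ACVI. Put $s(x)=b-Ax$, assume that $s>0$ somewhere on $\mathcal X$, and let $x_0$ minimize $-\sum_i\log s_i$ over $\mathcal X$.

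On the central path the multipliers are $\lambda_i=\mu/s_i$. For $i$ in a set $J$, we replace this relation by its tangent at an estimate $w_i>0$ of the slack:

$$0\in F(x)+A^\top\lambda+N_{\mathcal X}(x),\qquad
\lambda_i=\begin{cases}(\mu/w_i)\,(2-s_i(x)/w_i),& i\in J,\\ \mu/s_i(x)\ \text{ with } s_i(x)>0,& i\notin J.\end{cases}\tag{2}$$

The error of (2) is quadratic in the error of the estimates on $J$. If $J$ is a random $\delta$-fraction of the constraints, this permits steps that are $1/\delta$ times longer than usual.

**Algorithm 1.** *Input:* $\delta\in(0,1]$, a bound $\Gamma\ge\mathcal G(x_0)$, and $0<\varepsilon\le\Gamma$. Set
$$\zeta=10^{-4},\qquad\theta=\frac{\zeta}{\delta\sqrt m},\qquad R_\delta=1+\lceil\log_{3/2}\log(e/\delta)\rceil .$$

1. Set $x=x_0$ and $\mu=\Gamma/\zeta^2$.
2. If $m\mu\le\varepsilon$, return $x$. Otherwise set $\mu\leftarrow\mu/(1+\theta)^2$ and $\bar w=s(x)/(1+\theta)$.
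3. Set $w=\bar w$ and repeat the following at most $R_\delta$ times.
   - Draw a fresh set $J$ with $\Pr(i\in J)\le\delta$ for every $i$, and let $x$ solve (2).
   - If $\sum_{i\in J}(s_i(x)/w_i-1)^2\le2\zeta$, *accept* $x$ and go to step 2.
   - Otherwise set $w_i\leftarrow s_i(x)$ for $i\notin J$.
4. Go to step 3.

### 4.2 Complexity analysis

**Theorem 1 (upper bound).** *Let $F$ be continuous and monotone on $\mathbb R^n$. Algorithm 1 returns $x\in\mathcal C$ with $\mathcal G(x)\le\varepsilon$ after*
$$O\big((1+\delta\sqrt m)\,R_\delta\log(2m\Gamma/\varepsilon)\big)$$
*calls in expectation. If $\delta=1$ and $J$ contains all constraints, the bound is deterministic.*

From now on $\mathcal C=[0,1]^n$ and $F\in\mathcal F_n$, so we may take $\Gamma=n$. For $\varepsilon\le n^{-3}$, Theorem 1 gives two methods with $k$-split models.

- Linearize both bounds on $k$ random coordinates, with $\mathcal X=\mathbb R^n$ and $\delta=k/n$. This takes $O\big((1+k/\sqrt n)\,L\log\log(3n/k)\big)$ calls.
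- Fix $k$ coordinates, put all other bounds into $\mathcal X$, and take $\delta=1$. This takes $O(\sqrt k\,L)$ calls.

The next three theorems show that these counts are essentially optimal.

**Theorem 2 (the interior-point bound is optimal).** *For $\delta\in(0,1]$ and $\eta\in(0,1/2)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $3\log n\le L\le n^{1/2-\eta}$. Every randomized algorithm that makes at most*
$$c\sqrt n\,\log(1/\varepsilon)$$
*calls with $\lceil\delta n\rceil$-split models fails with probability at least $2/3$ on some $F\in\mathcal F_n$.*

**Theorem 3 (general nonlinear subproblems).** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $k\le n$, and $3\log n\le L\le ck/\sqrt n$. Every randomized algorithm that makes at most*
$$\frac{c\,k}{\sqrt n\,\log n}\,\log(1/\varepsilon)$$
*calls with $k$-affine models fails with probability at least $2/3$ on some $F\in\mathcal F_n$.*

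**Theorem 4 (deterministic algorithms).** *For $\eta\in(0,1/2)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $k\le n$, and $3\log n\le L\le k^{1/2-\eta}$. Every deterministic algorithm that makes at most $c\sqrt{k/\log k}\,\log(1/\varepsilon)$ calls with $k$-split models fails on some $F\in\mathcal F_n$.*

**Remark 1.** The hard operators are $(1/n)$-strongly monotone. The three lower bounds hold, with the same proofs, for every compact convex $\mathcal C\subset\mathbb R^n_+$ that contains the simplex $\{x\ge0:\sum_ix_i\le1\}$.

**Remark 2 (idea of the lower bounds).** The operator hides a chain of coordinates, each with a random sign that says whether its constraint is active. An exactly enforced constraint passes a signal to the next link for either sign, which a linearized constraint cannot do without loss. To defeat random probes, each link ignores inputs below about $n^{-1/2}$ times a residual norm. The chain then decays at rate about $n^{-1/2}$, so about $\sqrt n\,L$ links matter at accuracy $\varepsilon$. A call uncovers only about $n/k$ of them, up to a logarithm.

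Theorem 1 is proved in Appendix A and Theorems 2–4 in Appendix B.

## 5 Conclusion

Among methods that linearize a constant fraction of the constraints, path following is optimal for monotone VIs on the cube. Adaptive metrics, randomization and exact treatment of the other constraints improve only the constant. When fewer constraints are linearized, choosing them at random gives a polynomial gain that is essentially the best possible.

These results count subproblems, and for small $\delta$ a subproblem of Algorithm 1 can be expensive. Logarithmic gaps remain when $k=o(n)$, and the lower bounds cover only the stated accuracy ranges. The hard operators are nonlinear and need not be gradients, so we claim no lower bound for linear programming or convex minimization.

## Appendix A. Proof of Theorem 1: the upper bound

Subproblem (2) is $0\in F(x)+\partial g(x)$, where $g$ is the indicator of $\mathcal X$ plus
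$$-\mu\sum_{i\notin J}\log s_i+\mu\sum_{i\in J}\Big(\frac{s_i^2}{2w_i^2}-\frac{2s_i}{w_i}\Big).$$
Because $\mathcal C$ is bounded, $\|s_J(x)\|$ grows linearly as $\|x\|\to\infty$ in the domain of $g$. Hence $F+\partial g$ is maximal monotone and coercive, and it has a zero.

Let $(x^\mu,s^\mu,\lambda^\mu)$ be the solution for $J=\emptyset$. By monotonicity of $F+N_{\mathcal X}$, any two solutions of problems of the form (2) satisfy

$$\langle s-s',\lambda-\lambda'\rangle\ge0.\tag{3}$$

For positive numbers and vectors, define
$$\psi(a,b)=\frac ab+\frac ba-2,\qquad D_\mu(w)=\sum_i\psi(w_i,s_i^\mu).$$

**Lemma 1 (one subproblem).** *Let $x$ solve (2), with slack $s$, and put $X=\sum_{i\in J}\psi(w_i,s^\mu_i)$.*

1. *The updated estimate satisfies $D_\mu(w^{\rm new})\le X+X^2/4$.*
2. *If $X\le\zeta$, then $x$ is accepted.*
3. *If $x$ is accepted, then $s>0$, $\mathcal G(x)\le m\mu$, and $D_\mu(s)\le4.5\zeta^2$.*

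*Proof.* For $i\in J$ put $u_i=s_i/w_i$, $v_i=s_i^\mu/w_i$ and $\psi_i=\psi(w_i,s_i^\mu)$. Inequality (3) for $x$ and $x^\mu$ reads
$$\sum_{i\notin J}\psi(s_i,s_i^\mu)+\sum_{i\in J}\big[(u_i-v_i)^2+\psi_i(u_i-v_i)\big]\le0 .$$
The first sum is therefore at most $\sum_J\psi_i^2/4\le X^2/4$, which proves part 1.

The same inequality and Cauchy–Schwarz give $\|u-v\|\le X$. If $X\le\zeta$, then $v_i\le1.02$ and $\sum_J(v_i-1)^2=\sum_Jv_i\psi_i\le1.02\zeta$. Thus $\sum_J(u_i-1)^2\le2\zeta$, which proves part 2.

For part 3, put $\epsilon_i=(u_i-1)^2$ on $J$ and $\epsilon_i=0$ elsewhere. Acceptance gives $s,\lambda>0$, and we have $s_i\lambda_i=\mu(1-\epsilon_i)$. By (2), $\mathcal G(x)\le\langle\lambda,s\rangle\le m\mu$.

Let $D=D_\mu(s)$. Inequality (3) gives $D\le\sum_i\epsilon_i(s_i^\mu/s_i-1)$. Since $t-1\le\psi(t,1)+\sqrt{\psi(t,1)}$ for $t>0$, we obtain $D\le2\zeta(D+\sqrt D)$. Hence $D\le4.5\zeta^2$. ∎

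*Proof of Theorem 1.* We first show that $D_\mu(s(x))\le4.5\zeta^2$ whenever step 2 is entered. After an acceptance this is Lemma 1. At the start, optimality of $x_0$ gives $\sum_is_i^\mu/s_i(x_0)\le m$. Also, (2) and monotonicity give
$$\mu\Big(\sum_i\frac{s_i(x_0)}{s_i^\mu}-m\Big)\le\langle F(x^\mu),x_0-x^\mu\rangle\le\mathcal G(x_0).$$
Thus $D_\mu(s(x_0))\le\Gamma/\mu=\zeta^2$.

Next let $q=1/(1+\theta)$ and $\mu'=q^2\mu$. Inequality (3) for the two central points yields
$$\sum_i\psi(qs_i^\mu,s_i^{\mu'})\le m\,\psi(q,1)\le\zeta^2/\delta^2 .$$
The product formula for $\cosh$ gives $\psi(a,c)\le2\psi(a,b)+2\psi(b,c)+\psi(a,b)\psi(b,c)$. Therefore $D_{\mu'}(\bar w)\le12\zeta^2/\delta^2$. If $\delta=1$, this is below $\zeta$, and the first call is accepted.

For general $\delta$, consider one execution of step 3. Let $X_t$ be the value of $X$ at call $t=0,1,\dots$, and put $Y_t=2\delta X_t/\zeta$. Then $\mathbb EY_0\le24\zeta$. If call $t$ is rejected, then $X_t>\zeta$, so the new estimate has $D\le2X_t^2/\zeta$. Consequently
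$$\mathbb E[Y_{t+1}\mid\text{past}]\le Y_t^2 .$$
Let $z_t=20^{-(3/2)^t}$. By Markov's inequality, the probability that some executed call has $Y_t>z_t$ is at most
$$480\zeta+\sum_{t\ge0}\sqrt{z_t}<\tfrac12 .$$
Outside this event some call is accepted, because $z_{R_\delta-1}\le2\delta$ and $Y_t\le2\delta$ means $X_t\le\zeta$.

Each reduction of $\mu$ thus costs at most $2R_\delta$ calls in expectation. The number of reductions is $O((1+1/\theta)\log(2m\Gamma/\varepsilon))$. ∎

## Appendix B. Proofs of Theorems 2–4: the lower bounds

Symbols other than $n,k,\varepsilon,L,\delta,\eta$ are defined afresh in this appendix. Let $0<\gamma\le1/20$ and $\rho=1-4\gamma$, so that $\rho\ge e^{-5\gamma}$.

### B.1 A change of variables

If $T:\mathbb R^n\to\mathbb R^n$ is $\sqrt\rho$-Lipschitz, then $I+T$ is a homeomorphism. Define $F$ by

$$F(\sigma+T(\sigma))=\gamma\,(\sigma-T(\sigma)).\tag{4}$$

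For any two points, $\langle\Delta x,\Delta F\rangle=\gamma(\|\Delta\sigma\|^2-\|\Delta T\|^2)$. Since $(1-\sqrt\rho)/(1+\sqrt\rho)\ge\gamma$, the map $F$ is 1-Lipschitz and $\gamma^2$-strongly monotone. The germ of $T$ at $\sigma$ determines the germ of $F$ at $\sigma+T(\sigma)$.

Let $\Phi$ be a model. By Minty's theorem (1962), $I+\Phi/\gamma$ is onto, so for each $\tau$ there is exactly one $\sigma=Q(\tau)$ with $\gamma(\tau-\sigma)\in\Phi(\sigma+\tau)$. Monotonicity makes $Q$ nonexpansive. Subproblem (SUB) becomes
$$\sigma=Q(T(\sigma)),$$
which has a unique solution. Definition 3 translates as follows.

- For a split model, there is a matrix $B$ with $\|B\|\le1$ and $P_J(Q(\tau)-Q(\tau'))=B(\tau-\tau')$.
- For a $k$-affine model, there are a $k$-dimensional subspace $V$ and a linear map $B:V\to\mathbb R^n$ with $\|B\|\le1$ and $Q(\tau+v)=Q(\tau)+Bv$ for $v\in V$.

### B.2 The hard operators

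A *chain* consists of $N$ *links* $(a_i,\omega_i)$, with distinct indices $a_i\in\{1,\dots,n\}$ and signs $\omega_i=\pm1$. Put $G_i=\gamma\rho^i$ and
$$\theta_i(r,t)=\gamma\max(r,G_i)\Big(1+\frac t{G_i}\Big)-2\gamma t .$$
For $0\le j\le N$, let
$$\mathcal K_j=\{y\in\mathbb R^j:\ y_1\ge\dots\ge y_j\ge0,\ \ y_i\le G_i\text{ for all }i\}.$$
Given $\sigma\in\mathbb R^n$ and $y\in\mathcal K_j$, define the *residual* $z=\sigma-\sum_{i\le j}y_ie_{a_i}$ and $r=\|z\|$. Let $R_j(\sigma)$ be a point $y\in\mathcal K_j$ such that

$$\sum_{i\le j}\big(z_{a_i}-\theta_i(r,y_i)\big)(y_i'-y_i)\le0\qquad\text{for all }y'\in\mathcal K_j.\tag{5}$$

Such a point exists because (5) is a variational inequality with a continuous map on a compact convex set. The next lemma shows that it is unique and continuous in $\sigma$.

**Lemma 2 (stability).** *Solutions of (5) for $\sigma$ and $\sigma'$ satisfy*
$$\|\sigma-\sigma'\|^2\ge\rho\|y-y'\|^2+\tfrac12\|z-z'\|^2 .$$

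*Proof.* Assume $r\ge r'$ and put $\Delta=y-y'$. Adding the two inequalities (5) gives
$$\sum_i(z-z')_{a_i}\Delta_i\ge\gamma\sum_iE_i-2\gamma\|\Delta\|^2,$$
where
$$E_i=\max(r,G_i)\frac{\Delta_i^2}{G_i}+\big(\max(r,G_i)-\max(r',G_i)\big)\Big(1+\frac{y_i'}{G_i}\Big)\Delta_i .$$
If $G_i\ge r$, then $E_i\ge0$. Otherwise
$$E_i\ge\frac{r\Delta_i^2}{G_i}-2(r-r')|\Delta_i|\ge-(r-r')^2\frac{G_i}r .$$
The $G_i$ below $r$ sum to at most $r/(4\gamma)$, and $r-r'\le\|z-z'\|$. Hence
$$\sum_i(z-z')_{a_i}\Delta_i\ge-\tfrac14\|z-z'\|^2-2\gamma\|\Delta\|^2 .$$
Expanding the squared norm of $\sigma-\sigma'=(z-z')+\sum_i\Delta_ie_{a_i}$ completes the proof. ∎

With the convention $y_0=G_0$, define
$$T_j(\sigma)=\rho\sum_{i=1}^j\omega_i\,y_{i-1}\,e_{a_i},\qquad y=R_j(\sigma).$$
This map depends only on the first $j$ links, and it is $\sqrt\rho$-Lipschitz by Lemma 2. The hard operator is (4) with $T=T_N$.

At $\sigma=\sum_iG_ie_{a_i}$, the point $y_i=G_i$ solves (5), because $z=0$ and $\theta_i(0,G_i)=0$. Therefore
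$$x^\star=\sum_i(1+\omega_i)G_ie_{a_i}\quad\text{satisfies}\quad F(x^\star)=\gamma\sum_i(1-\omega_i)G_ie_{a_i}.$$
These two vectors are nonnegative and orthogonal, and each has $\ell_1$ norm at most $1/2$. So $x^\star$ solves (cVI) and $F\in\mathcal F_n$. For $x\in\mathcal C$, strong monotonicity gives

$$\mathcal G(x)\ge\langle F(x),x-x^\star\rangle\ge\gamma^2\|x-x^\star\|^2.\tag{6}$$

### B.3 Comparing truncations of the chain

Fix a model. *Stage $j$* is the solution of $\sigma^j=Q(T_j(\sigma^j))$. We write $\tau^j=T_j(\sigma^j)$ and $y^j=R_j(\sigma^j)$, with residual $z^j$ of norm $r_j$. Stage $j$ is *quiet up to $M$* if

$$\sum_{i=j+1}^l|\sigma^j_{a_i}|\le\frac\gamma2\,r_j\,(l-j)\qquad\text{for all }j<l\le M.\tag{7}$$

**Lemma 3 (comparison).** *Let stage $j$ be quiet up to $M>j$. Write $y=y^M$, and let $\Delta\sigma,\Delta\tau,\Delta z$ denote stage $M$ minus stage $j$.*

1. *$T_M=T_{j+1}$ near $\sigma^j$. If $y^j_j=0$, then $\sigma^M=\sigma^j$.*
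2. *$0\le\|\Delta\tau\|^2-\|\Delta\sigma\|^2\le y_j^2-\frac12\|\Delta z\|^2$. In particular, $\|\Delta z\|\le\sqrt2\,y_j$.*
3. *If $y_{j+1}>0$, then $\Delta\sigma_{a_i}\ge\frac12(y_{j+1}+\gamma G_M)-\gamma y_j$ for some $i\in(j,M]$.*
4. *If $y_{j+1}>0$, then $y_j\ge\gamma G_M/6$.*

*Proof.* (1) We have $\theta_i(r,0)>\gamma r/2$. By (7), all partial sums $\sum_{i=j+1}^l(\sigma_{a_i}-\theta_i(r,0))$ are therefore negative at $\sigma=\sigma^j$, where $r$ is the residual norm of $R_j(\sigma)$. They remain negative nearby.

For any $y'\in\mathcal K_M$, Abel summation now gives $\sum_{i>j}(\sigma_{a_i}-\theta_i(r,0))y_i'\le0$. The first $j$ entries of $y'$ lie in $\mathcal K_j$. Hence $(R_j(\sigma),0)$ solves (5) at level $M$, and likewise at level $j+1$. Both claims follow.

(2) The first inequality holds because $Q$ is nonexpansive. Put $\Delta y=y-(y^j,0)$. Since $R_M(\sigma^j)=(y^j,0)$, Lemma 2 gives
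$$\|\Delta\sigma\|^2\ge\rho\|\Delta y\|^2+\tfrac12\|\Delta z\|^2 .$$
The entry of $\Delta\tau$ at $a_{j+1}$ is $\rho\omega_{j+1}y_j$. Its entry at any other $a_i$ with $i\le M$ is $\rho\omega_i\Delta y_{i-1}$, where $\Delta y_0=0$. Thus $\|\Delta\tau\|^2\le\rho^2\|\Delta y\|^2+y_j^2$, and subtracting proves the claim.

(3) Let $t=y_{j+1}>0$, and let $l$ be the last index with $y_l=t$. Lowering $y_{j+1},\dots,y_l$ by a small common amount stays in $\mathcal K_M$. By (5), the average of $\sigma^M_{a_i}$ over $j<i\le l$ is at least the average of $t+\theta_i(r_M,t)$. Each of these terms satisfies
$$t+\theta_i(r_M,t)\ge\tfrac12t+\tfrac\gamma2(r_M+G_M).$$
By (7) and part 2, the average of $\sigma^j_{a_i}$ is at most $\gamma r_j/2\le\gamma r_M/2+\gamma y_j$. Subtract the two averages.

(4) For $i>j$ we have $\Delta\sigma_{a_i}=\Delta z_{a_i}+y_i\le(\sqrt2+1)y_j$. Combine this with part 3. ∎

### B.4 Random chains

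Signs are independent and uniform. Each index is uniform among the unused elements of a *pool* of size $P$. Links are drawn in blocks of length $d+1$, under one of two rules.

- Under the *uniform rule*, the pool is $\{1,\dots,n\}$, so $P=n$.
- Under the *adaptive rule*, each block has its own pool of size $P=k$, determined by the earlier blocks.

The parameters are listed below. Here $A\ge200$ is a large constant that depends only on $\delta$ and $\eta$, and $p$ will be a success probability.

| Theorem | Rule | $\gamma$ | $d$ | $p$ |
|---|---|---|---|---|
| 2 | uniform | $A/\sqrt n$ | $\lceil2/\eta\rceil$ | $(\delta/4)^d/2$ |
| 3 | uniform | $A/\sqrt n$ | $2\lceil\log_2n\rceil\lceil10^7n/k\rceil$ | $1/2$ |
| 4 | adaptive | $A\sqrt{(\log k)/k}$ | $\lceil2/\eta\rceil$ | $4^{-d}/2$ |

Let $N=(b+1)(d+1)$ be the largest multiple of $d+1$ not exceeding $L/(30\gamma)$. The hypotheses on $L$ have the following consequences for large $n$.

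- In Theorems 2 and 4, $N\le P^{1-\eta}$.
- In Theorem 3 with $c$ small, $N\le k/4$ and $d\le\sqrt n/3$.
- In all cases, $N\le P/4$ and $n^{-1/2}<\gamma\le1/20$. Also $P\to\infty$ and $b\to\infty$ as $n\to\infty$.

Let $\mathcal H_j$ denote the first $j$ links. For a model determined by $\mathcal H_j$, let $\ell$ be the first value of $l-j$ at which (7) fails. Put $\ell=0$ if stage $j$ is quiet up to $N$.

**Lemma 4 (most stages stay quiet).** *Under either rule, $\mathbb E[\ell\mid\mathcal H_j]\le256/A^2$.*

*Proof.* On unused coordinates $\sigma^j=z^j$, so $\ell=0$ if $r_j=0$. Otherwise put $X_i=|\sigma^j_{a_{j+i}}|/r_j$. Given the earlier links, $X_i$ has second moment at most $2/P$, and hence mean at most $\gamma/16$.

*Uniform rule.* We use the queueing argument of Kingman (1962). Let $h=\gamma/4$, $W_0=0$, and $W_i=(W_{i-1}+X_i-h)_+$. By exchangeability, $W_i$ has the same law as
$$W_i^*=\max_{0\le l\le i}\,(X_1+\dots+X_l-hl),$$
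so its moments are nondecreasing in $i$. Taking expectations in $W_i^2+hW_i\le(W_{i-1}+X_i)^2$ gives
$$h\,\mathbb EW_i\le\tfrac h2\,\mathbb EW_i+2/n .$$
Since $h\ell\le W^*_{N-j}$, we obtain $\mathbb E\ell\le4/(nh^2)=64/A^2$.

*Adaptive rule.* If $2^q\le\ell<2^{q+1}$, the martingale part of $\sum X_i$ exceeds $\gamma2^q/4$ before time $2^{q+1}$. By Kolmogorov's inequality, this has probability at most $64/(k\gamma^22^q)$. Each $q$ thus contributes at most $128/(k\gamma^2)$ to $\mathbb E\ell$, and there are at most $2\log k$ values of $q$. ∎

### B.5 One call reveals few links

In both lemmas below, the model is determined by $\mathcal H_m$, a block starts at link $m+1$, and $M=m+d$. We write $y=y^M$.

**Lemma 5 (split models).** *Take the parameters of Theorem 2, or those of Theorem 4 with $\delta=1$. If the model is split and $J$ contains at least $\delta P$ elements of the pool, then $\Pr(y_M=0\mid\mathcal H_m)\ge p$.*

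*Proof.* Put $\kappa=P^{-1/(2d)}/(12d)$, so that $\gamma\le\kappa$ for large $n$. Let
$$S_j=\operatorname{span}\{e_{a_i},Be_{a_i}:i\le j\},$$
which has dimension at most $2N$. Consider the following events.

- (a) $a_i\in J$ and $\omega_iB_{a_ia_i}\le0$ for all $i\in(m,M]$.
- (b) $|\sigma^j_{a_i}|\le\gamma r_j/2$ for all $m\le j<i\le M$.
- (c) The projection of $e_{a_i}$ onto $S_j$ has norm at most $\kappa$ for all $m\le j<i\le M$.
- (d) $|B_{a_ia_l}|\le\kappa$ for all distinct $i,l\in(m,M]$.

Event (a) has probability at least $(\delta/4)^d=2p$. By Markov's inequality for the squares, one of (b)–(d) fails with probability at most
$$d^2\Big(\frac8{A^2}+\frac{4N+2}{P\kappa^2}\Big).$$
This is at most $p$ for large $A$ and $n$, because $N/(P\kappa^2)\le144d^2P^{-\eta/2}$. So all four events hold with probability at least $p$. Assume that they do.

Fix $j\in[m,M)$. By (b), Lemma 3 applies. Write
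$$\Delta\tau=u_{\rm old}+u_{\rm new},\qquad\Delta\sigma=\Delta z+w_{\rm old}+w_{\rm new},$$
where old parts are supported on $a_1,\dots,a_j$ and new parts on $a_{j+1},\dots,a_M$. The entries of $u_{\rm new}$ are $\rho\omega_iy_{i-1}$, and those of $w_{\rm new}$ are $y_i$. Since $P_J\Delta\sigma=B\Delta\tau$,
$$v:=Bu_{\rm old}-P_Jw_{\rm old}=P_J(\Delta z+w_{\rm new})-Bu_{\rm new}.$$
The first expression shows that $v\in S_j$. The second gives $\|v\|\le(\sqrt2+2\sqrt d)y_j\le2dy_j$. For $i\in(j,M]$, events (a), (c) and (d) now give
$$\Delta\sigma_{a_i}=v_{a_i}+(Bu_{\rm new})_{a_i}\le(3d-1)\kappa\,y_j .$$

Suppose that $y_M>0$. Then Lemma 3(3) gives $y_{j+1}+\gamma G_M\le6d\kappa\,y_j$ for every $j\in[m,M)$. Hence
$$\gamma\rho^dG_m=\gamma G_M\le(6d\kappa)^dG_m=2^{-d}P^{-1/2}G_m .$$
This contradicts $\gamma>P^{-1/2}$ and $\rho>1/2$. ∎

**Lemma 6 ($k$-affine models).** *Take the parameters of Theorem 3. If the model is $k$-affine, then $\Pr(y_M=0\mid\mathcal H_m)\ge1/2$.*

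*Proof.* Split $(m,M]$ into $2\lceil\log_2n\rceil$ windows of length $D=\lceil10^7n/k\rceil$. We show that $y$ usually halves across a window $I=(j,j+D]$.

Since $2j\le k/2$, we can choose a subspace $V_j\subset V$ of dimension $k'=\lceil k/2\rceil$, determined by $\mathcal H_j$, on which $v_{a_i}=(Bv)_{a_i}=0$ for all $i\le j$. Let $\Pi$ be the orthogonal projection onto $V_j$, and let $\Lambda=B\Pi$. Both matrices have squared Frobenius norm at most $k'$.

Suppose that stage $j$ is quiet up to $M$. For $v\in V_j$ we have $Q(\tau^M-v)=\sigma^M-Bv$, and so $\|\Delta\sigma-Bv\|\le\|\Delta\tau-v\|$. Expanding and using Lemma 3(2) gives
$$2\langle\Delta\tau,v\rangle-2\langle\Delta\sigma,Bv\rangle\le y_j^2+\|v\|^2 .$$
Optimizing over the scale of $v$ replaces the right side by $2y_j\|v\|$. Since $\|\Delta z\|\le\sqrt2y_j$, it follows that

$$\sum_{j<i\le M}\big(\rho\,\omega_iy_{i-1}v_{a_i}-y_i(Bv)_{a_i}\big)\le3y_j\|v\|.\tag{8}$$

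Take $v=\Pi\sum_{l\in I}\omega_le_{a_l}$, and define
$$S=\sum_{i\in I}\Pi_{a_ia_i},\qquad\alpha_i=\sum_{l\in I\setminus\{i\}}\omega_l\Pi_{a_ia_l},\qquad\beta_i=\sum_{l\in I\setminus\{i\}}\omega_l\Lambda_{a_ia_l}.$$
Separate the diagonal terms in (8), and apply Abel summation to those of $\Lambda$. As $y$ is nonincreasing, we get $\rho S\,y_{j+D}\le\Xi\,y_j$, where
$$\Xi=3\|v\|+\max_{l\in I}\Big|\sum_{i=j+1}^l\omega_i\Lambda_{a_ia_i}\Big|+\sum_{j<i\le M}(|\alpha_i|+|\beta_i|).$$

We estimate $S$ and $\Xi$ conditionally on $\mathcal H_j$ alone. Put $\nu=Dk'/(n-j)\ge5\cdot10^6$.

- The indices are sampled without replacement, so $\mathbb ES=\nu$ and $\operatorname{Var}S\le\nu$.
- Averaging over the signs gives $\mathbb E\|v\|^2=\nu$ and $\mathbb E\alpha_i^2,\ \mathbb E\beta_i^2\le\nu/(n-j-1)\le2\nu/n$.
- By Doob's inequality, the maximum in $\Xi$ has mean at most $2\sqrt\nu$.

Since $d\le\sqrt n/3$, these bounds give $\mathbb E\Xi\le\sqrt\nu\,(5+2d\sqrt{2/n})\le6\sqrt\nu$.

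Call the window *good* if stage $j$ is quiet up to $M$, $S\ge\nu/2$, and $\Xi\le240\sqrt\nu$. By Lemma 4, a window is bad with probability at most $256/A^2+4/\nu+1/40<1/16$. On a good window,
$$y_{j+D}\le960\,y_j/\sqrt\nu\le y_j/2 .$$

With probability at least $7/8$, at least half of the windows are good. At the start $j$ of the last good window we then have $y_j\le2G_m/n$. Since $G_M\ge e^{-5\gamma d}G_m\ge e^{-2A}G_m$, this is below $\gamma G_M/6$ for large $n$. Lemma 3(4) gives $y_{j+1}=0$, and hence $y_M=0$. ∎

### B.6 Proofs of Theorems 2, 3 and 4

Fix a deterministic algorithm that makes $q\le pb/4$ calls, and let it continue with dummy affine calls after fixing its output. We draw the chain while maintaining a list of provisional calls and answers. In each of the first $b$ blocks, starting after link $m$, we do the following.

1. Take the algorithm's next model given the current list. Under the adaptive rule, let the pool be $k$ elements of its set $J$.
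2. Draw the $d+1$ links of the block, and put $M=m+d$. If $y^M_M=0$, append this call to the list. Its answer is given by $\sigma^M$ and the germ of $T_{M+1}$ there.
3. If the stage of some entry is not quiet up to the last link drawn, delete the earliest such entry and all later entries.

Finally, draw the last block from a fixed pool and apply step 3 once more.

By Lemma 3(1), after each block the list is an initial part of the algorithm's true run on the chain drawn so far. In particular, the final list is an initial part of its true run on $F$.

*The final list is long.* By Lemmas 5 and 6, each block appends an entry with conditional probability at least $p$. For large $b$, at least $pb/2$ entries are appended with probability at least $0.9$.

An entry whose stage first violates (7) after $\ell$ further links causes at most $\ell$ deletions. By Lemma 4, the expected number of deletions is at most $256b/A^2$, which is at most $pb/40$ for large $A$. So with probability at least $0.9$ there are at most $pb/4$ deletions. The final list therefore has at least $q$ entries with probability at least $0.8$.

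*The output is inaccurate.* Let $\tilde x$ be the output computed from the first $q$ entries of the list after block $b$, with $\tilde x=0$ if there are fewer. If the final list has at least $q$ entries, then $\tilde x$ is the true output.

The signs in the last block are independent of $\tilde x$ and of all indices. For each link in that block, $x^\star_{a_i}$ is uniform on $\{0,2G_i\}$. Hence $\|\tilde x-x^\star\|\ge G_N$ with probability at least $1-2^{-(d+1)}\ge31/32$.

Thus, with probability greater than $2/3$, the true output either lies outside $\mathcal C$ or, by (6), has gap at least
$$\gamma^2G_N^2\ge\gamma^4e^{-10\gamma N}>n^{-2}\varepsilon^{1/3}\ge\varepsilon .$$

*Conclusion.* The number $pb/4$ is of order $pL/(\gamma d)$. For the three rows of the table this is, respectively, of order
$$\sqrt n\,L,\qquad\frac{kL}{\sqrt n\log n},\qquad\sqrt{\frac k{\log k}}\;L .$$
Under the adaptive rule, some chain defeats the given deterministic algorithm, which proves Theorem 4. Under the uniform rule, the law of the chain does not depend on the algorithm. Averaging over the random bits of a randomized algorithm then gives one chain on which it fails with probability at least $2/3$. This proves Theorems 2 and 3. ∎
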